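# An Equation of State and the Universality Classes of Convex Reconstruction at the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured vector in dimension $N$ can be recovered from $M=\alpha N$ Gaussian measurements by convex penalized least squares once $\alpha$ exceeds a threshold $\alpha_c$. We determine the mean squared error near this threshold, with its leading constant, for every convex separable or block-separable penalty that has such a transition. The signal law is arbitrary apart from a moment condition. The error is governed by one equation of state, in which the noise level $\sigma$ and the penalty strength $\lambda$ appear only through $\sigma^2+\mathrm{const}\cdot\lambda^2$. The result concerns the estimator itself, and the parameters may approach the critical point with $N$, down to the edge of the $N^{-1/2}$ critical window. It proves the Basis Pursuit exponents predicted by Ramezanali, Mitra and Sengupta, and disproves their prediction for the Elastic Net. For Gaussian nonzero entries the critical error of both methods is of order $\lambda^{4/3}$. The two methods separate when the signal density vanishes at the origin. We also find all exponents attainable by scalar penalties of at most quadratic growth for Bernoulli–Gaussian signals, and treat block-correlated designs, the group Lasso and the nuclear norm.

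## 1 Introduction

Penalized least squares is the standard way to fit a linear model with more unknowns than observations. With the $\ell_1$ penalty of Basis Pursuit [4], or the combined $\ell_1$ and $\ell_2$ penalty of the Elastic Net [21], noiseless recovery of a sparse signal changes abruptly from failure to success as measurements are added.

The location of this transition is well understood. It was found for $\ell_1$ by Donoho and Tanner [8], and for general convex penalties by Amelunxen, Lotz, McCoy and Tropp [1]. Goldstein, Nourdin and Peccati [9] found the recovery probability inside the transition window. The threshold also equals a normalized low-noise denoising risk, a connection developed in [5, 6, 13].

The limiting error at fixed parameter values is known through message passing [2] and Gaussian comparison [3, 12, 17, 18]. Its low-noise behavior is known strictly above the threshold [7, 14]. In that regime Weng, Maleki and Zheng [20] showed that the second-order term for the Lasso depends on the signal's mass near zero. The leading coefficients of these expansions diverge at the threshold. Han [11] obtained exact asymptotics for constrained least squares with vanishing risk, at a fixed noise level.

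Ramezanali, Mitra and Sengupta [16] asked for the critical exponents at the threshold. For nonzero entries with density $\pi(x)\sim F|x|^\gamma$ near zero, they expanded the mean-field equations formally. They predicted a critical error of order $\lambda^{4/(3+\gamma)}$ for Basis Pursuit and $\lambda^{2/(2+\gamma)}$ for the Elastic Net. They concluded that the two methods lie in different universality classes, and raised the question for other algorithms.

We answer this question for all convex separable and block-separable penalties. The critical behavior is determined by one increasing function $D(s)$: the amount by which the normalized denoising risk at noise level $s$ falls below its zero-noise limit. The main step is to show that $D$ and the threshold parameter decouple at leading order, without smoothness of the penalty or the signal law. It follows that the exponents in $\lambda$ and $\sigma$ always agree. This already excludes the Elastic Net exponents of [16], and computing $D$ gives the correct ones.

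## 2 Notation and Paper Outline

Bold letters denote high-dimensional vectors and matrices, and $|\cdot|$ is the Euclidean norm. As in [16], $\phi$ is the standard normal density and $\Phi(x)=\int_x^\infty\phi$. We put $\operatorname{prox}_f(y)=\arg\min_x\{|x-y|^2/2+f(x)\}$. The relation $a\sim b$ means $a/b\to1$, in probability if $a$ is random. The relation $a\asymp b$ means that the ratio stays between two positive constants.

Section 3 reduces the problem to an expansion of a denoising functional. Section 4 proves that expansion. Section 5 computes exponents and amplitudes, and Section 6 summarizes. Appendix A proves the reduction, and Appendix B treats the nuclear norm.

## 3 Problem Formulation and Methods

Let $\mathbf y=\mathbf H\mathbf x_0+\boldsymbol\zeta$. The $M\times N$ matrix $\mathbf H$ has iid $\mathcal N(0,1/M)$ entries, $\boldsymbol\zeta\sim\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma\ge0$, and $\mathbf H,\boldsymbol\zeta,\mathbf x_0$ are independent. For a convex $V:\mathbb R^N\to\mathbb R$, set

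$$
\hat{\mathbf x}\in\arg\min_{\mathbf x}\ \tfrac12|\mathbf y-\mathbf H\mathbf x|^2+\lambda V(\mathbf x),\qquad q=\frac{|\hat{\mathbf x}-\mathbf x_0|^2}{N},\qquad \alpha=\frac MN. \tag{1}
$$

For $\lambda=0$ we minimize $V$ subject to $\mathbf H\mathbf x=\mathbf y$. Our $\lambda$ and $\sigma$ are the $\vartheta$ and $\sigma_\zeta$ of [16].

With an independent $\mathbf z\sim\mathcal N(0,\mathbf I_N)$, define for $s,\tau>0$

$$
G_N(s,\tau)=\frac1N\max_{\mathbf v}\Big\{2\mathbf z\cdot\mathbf v-|\mathbf v|^2-2\tau\,\frac{V(\mathbf x_0+s\mathbf v)-V(\mathbf x_0)}{s}\Big\}.
$$

**Definition 1 (Regular critical point).** Let $D$ be continuous and nondecreasing on $[0,\infty)$ and vanish exactly at $0$. Put $\bar D(s)=s^{-1}\int_0^sD$. The sequence $(V,\mathbf x_0)$ has a *regular critical point with defect $D$* if there are $\alpha_{c,N}\to\alpha_c\in(0,1)$, $\tau_{c,N}\to\tau_c>0$ and $k>0$ such that

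$$
G_N(s,\tau_{c,N}+\delta)=\alpha_{c,N}+k\delta^2-\bar D(s)+o_P\big(\delta^2+\bar D(s)\big)+O_P(N^{-1/2}) \tag{2}
$$

along all deterministic sequences $s=s_N\to0^+$ and $\delta=\delta_N\to0$.

The three parameters $\alpha,\sigma,\lambda$ enter through two scaling fields,

$$
t=\alpha-\alpha_{c,N},\qquad h=\Big(\alpha_c\sigma^2+\frac{\alpha_c^2}{k\tau_c^4}\lambda^2\Big)^{1/2}. \tag{3}
$$

Suppose $h>0$ or $t<0$. Let $s(t,h)$ be the smallest positive solution of the **equation of state**

$$
t+D(s)=\frac{h^2}{s^2}. \tag{4}
$$

By monotonicity, it exists for small $(t,h)$ and tends to zero with $(t,h)$. We call a parameter sequence *admissible* if $h>0$ or $t<0$ for each $N$, and

$$
(t,h)\to0,\qquad \sqrt N\,\big(|t|+D(s(t,h))\big)\to\infty. \tag{5}
$$

**Proposition 2 (Reduction to the equation of state).** *At a regular critical point, take an admissible sequence and $\varepsilon\in(0,1)$. With probability tending to one, (1) has a minimizer and every minimizer satisfies*

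$$
(1-\varepsilon)\,s(t+\varepsilon|t|,h)\ \le\ \sqrt{q/\alpha_c}\ \le\ (1+\varepsilon)\,s(t-\varepsilon|t|,h). \tag{6}
$$

The proof is in Appendix A. Admissible sequences may converge arbitrarily slowly. A diagonal argument therefore gives the same asymptotics when $N\to\infty$ first, which is the order of limits in [16].

The second condition in (5) cannot be dropped. For Basis Pursuit with $h=0$ and $-t\asymp N^{-1/2}$, the probability that $q=0$ does not tend to zero [9].

## 4 Main Result

### 4.1 The equation of state for an arbitrary convex penalty

Fix a block size $d\ge1$ dividing $N$. Let $V(\mathbf x)=\sum_jU(x_j)$, where the $x_j\in\mathbb R^d$ are the blocks and $U:\mathbb R^d\to[0,\infty)$ is convex. Let the blocks of $\mathbf x_0$ be iid copies of $X$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. Put

$$
K=\partial U(X),\qquad m=\operatorname{dist}(0,K),\qquad A(\tau)=\tfrac1d\,\mathbb E\operatorname{dist}^2(Z,\tau K).
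$$

**Theorem 3.** *Suppose $0<\mathbb Em^4<\infty$, and that with positive probability $U$ is not differentiable at $X$. Then $A$ has a unique minimizer $\tau_c>0$, with $\alpha_c=A(\tau_c)\in(0,1)$ and $k=A''(\tau_c)/2>0$. The critical point is regular, with $\alpha_{c,N}=\alpha_c$, $\tau_{c,N}=\tau_c$ and*

$$
D(s)=\alpha_c-\frac{\mathbb E\,|\operatorname{prox}_{\tau_csU}(X+sZ)-X|^2}{d\,s^2}. \tag{7}
$$

*Hence (6) holds along every admissible sequence. In particular, on the critical line,*

$$
q\sim\alpha_cs^2,\qquad\text{where}\qquad s^2D(s)=\alpha_c\sigma^2+\frac{\alpha_c^2\lambda^2}{k\tau_c^4}.
$$

Here and below, the critical line means $t=O(1/N)$, which allows for rounding $M$. If $U$ is almost surely differentiable at $X$, then $A(\tau)=1+\tau^2\mathbb Em^2/d$, and there is no threshold below $\alpha=1$.

### 4.2 Proof

As $s\downarrow0$, the quotient $U_s(v)=[U(X+sv)-U(X)]/s$ decreases to $U_0(v)=\max_{p\in K}p\cdot v$. For $s\ge0$ let

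$$
f_s(z,\tau)=\max_v\{2z\cdot v-|v|^2-2\tau U_s(v)\},
$$

and let $v_s$ be the maximizer. We use the following standard properties of proximal maps.

- For $s>0$, $v_s=[\operatorname{prox}_{\tau sU}(X+sz)-X]/s$.
- For $s=0$, $v_0=z-p$ and $f_0=|v_0|^2$, where $p$ is the projection of $z$ on $\tau K$.
- The map $z\mapsto v_s$ is 1-Lipschitz, and $\nabla_zf_s=2v_s$.
- We have $|v_s|^2\le f_s\le f_0\le(|z|+\tau m)^2$, and $f_s\uparrow f_0$ as $s\downarrow0$.

Put $e_s=f_0-f_s$. Strong concavity of the objective defining $f_0$, and the trial point $v_0$ in the objective defining $f_s$, give

$$
|v_0-v_s|^2+2\tau(U_s-U_0)(v_s)\ \le\ e_s\ \le\ 2\tau(U_s-U_0)(v_0). \tag{8}
$$

**Step 1: The minimum of $A$ is nondegenerate.** The function $f_0$ is convex in $\tau$, so $A$ is convex, with $A(0)=1$. Monotone convergence gives $A'(0+)=-2\,\mathbb EU_0(Z)/d$. This is negative because $K$ has more than one point with positive probability. Also $A(\tau)\to\infty$, since $\mathbb P(m>0)>0$. Thus the minimum is attained at some $\tau_c>0$ and is less than one. It is positive because $K$ is compact.

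Let $\phi_d$ be the density of $Z$. By scaling,

$$
A(\tau)=\frac{\tau^{2+d}}d\int\mathbb Ef_0(y,1)\,\phi_d(\tau y)\,dy,
$$

so $A$ is smooth on $(0,\infty)$. Likewise,

$$
A(\tau+\epsilon\tau)+A(\tau-\epsilon\tau)-2A(\tau)=\frac{\tau^{2+d}}d\int\mathbb E\big[f_0(y,1+\epsilon)+f_0(y,1-\epsilon)-2f_0(y,1)\big]\phi_d(\tau y)\,dy.
$$

The bracket is nonnegative, and $\phi_d(\tau y)$ is nonincreasing in $\tau$. Dividing by $\epsilon^2\tau^{2+d}$ and letting $\epsilon\to0$ shows that $\tau^{-d}A''(\tau)$ is nonincreasing. If $A''(\tau_c)=0$, then $A$ would be constant on $[\tau_c,\infty)$, a contradiction. So $k>0$ and the minimizer is unique.

**Step 2: The defect is monotone and positive.** We have

$$
sf_s=\max_u\{2z\cdot u-|u|^2/s-2\tau[U(X+u)-U(X)]\}.
$$

The objective is jointly concave in $(u,s)$. Hence $sf_s$ is concave in $s$, with continuous derivative $|v_s|^2$. By (8), $v_s\to v_0$. Dominated convergence now shows that $D$ is continuous and nondecreasing, that $D(0+)=0$, and that

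$$
\bar D(s)=\tfrac1d\,\mathbb Ee_s(Z,\tau_c). \tag{9}
$$

Suppose $\bar D(s)=0$ for some $s>0$. Then almost surely $f_s(\cdot,\tau_c)=f_0(\cdot,\tau_c)$, and Legendre duality gives $U_s=U_0$. Since $U\ge0$, the positively homogeneous function $U_0$ is then bounded below, hence nonnegative. This means $m=0$ almost surely, which is excluded. Thus $D\ge\bar D>0$ on $(0,\infty)$.

**Step 3: The defect decouples from $\tau$.** Let $J_s(\tau)=\mathbb Ee_s(Z,\tau)/d$. The envelope theorem gives

$$
\tau\partial_\tau f_s=-2\tau U_s(v_s)=f_s-2z\cdot v_s+|v_s|^2.
$$

Subtract this from the same identity at $s=0$. Since $\nabla_ze_s=2(v_0-v_s)$, the result is

$$
\tau\partial_\tau e_s=e_s-|v_0-v_s|^2-p\cdot\nabla_ze_s.
$$

The projection $p$ is Lipschitz in $z$, with $0\le\operatorname{div}p\le d$ and $|p|\le|z|+\tau m$. Gaussian integration by parts, conditionally on $X$, yields

$$
\mathbb E[p\cdot\nabla_ze_s]=\mathbb E[e_s(Z\cdot p-\operatorname{div}p)].
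$$

We may differentiate in $\tau$ under the expectation, because $f_0$ and $f_s$ are convex in $\tau$ and locally dominated. Put $W=1+d+|Z|(|Z|+2\tau_cm)$ and $I=[\tau_c/2,2\tau_c]$. For $\tau\in I$, inequality (8) and Cauchy–Schwarz give

$$
|J_s'(\tau)|\le C\,\mathbb E[e_sW]\le C'\omega_s\sqrt{J_s(\tau)},\qquad \omega_s^2=\mathbb E\Big[W^2\sup_{\tau\in I}e_s\Big].
$$

By Dini's theorem, $\sup_Ie_s\to0$ pointwise. The integrand defining $\omega_s^2$ is at most $W^2(|Z|+2\tau_cm)^2$, which is integrable. Hence $\omega_s\to0$.

So $\sqrt{J_s}$ has Lipschitz constant $o(1)$ on $I$. With (9), this gives

$$
J_s(\tau_c+\delta)=\bar D(s)+o\big(\delta^2+\bar D(s)\big)\qquad(s,\delta\to0).
$$

**Step 4: Fluctuations.** The variable $G_N(s,\tau)$ is an average of $N/d$ independent copies of $f_s/d$. Their second moments are bounded uniformly in $s$ and in $\tau\in I$. Therefore $G_N=A(\tau)-J_s(\tau)+O_P(N^{-1/2})$. Steps 1 and 3 give (2), and Proposition 2 gives (6).

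On the critical line, (4) and (5) imply $|t|=o(h^2/s(t,h)^2)$. Multiplying $s$ by $1\pm\varepsilon$ changes $D(s)-h^2/s^2$ by at least a constant times $h^2/s^2$. Hence $s(t',h)\sim s(0,h)$ uniformly for $|t'|\le2|t|$, which proves the last assertion. ∎

## 5 Critical Exponents

### 5.1 Undersampling, additive noise and the trade-off in $\lambda$

**Corollary 4.** *Consider a regular critical point with $D(s)\sim cs^a$, where $a,c>0$. Let $(t,h)\to0$, with $h>0$ or $t<0$, and suppose $\sqrt N(|t|+h^{2a/(2+a)})\to\infty$. Then $q\sim\alpha_cs^2$, where $s>0$ solves*

$$
ts^2+cs^{2+a}=h^2.
$$

*In particular,*

$$
q\sim\begin{cases}\alpha_c\,(|t|/c)^{2/a}&\text{if }t<0,\ h=0,\\[2pt] \alpha_c\,(h^2/c)^{2/(2+a)}&\text{on the critical line},\\[2pt] \alpha_c\,h^2/t&\text{if }t>0,\ h^2=o(t^{1+2/a}).\end{cases}
$$

*Proof.* Expansion (2) remains true with $D$ replaced by $cs^a$. We have $h^2\le C(|t|+cs^a)^{1+2/a}$, so the sequence is admissible. Implicit differentiation of (4) gives

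$$
\Big|t\,\frac{\partial\log s}{\partial t}\Big|=\frac{|t|}{acs^a+2h^2/s^2}\le\frac1{\min(a,2)}.
$$

Both ends of (6) are therefore $(1+O(\varepsilon))\,s(t,h)$. ∎

If only $D(s)\asymp s^a$ is known, (6) gives the same three exponents without the constants. We may thus label a universality class by $a$.

Since $s$ increases with $h$, no vanishing $\lambda$ improves on $\lambda=0$ at leading order in these regimes. A penalty of strength $\lambda$ acts as additional noise of variance $\alpha_c\lambda^2/(k\tau_c^4)$.

### 5.2 Basis Pursuit and the Elastic Net

In this subsection and the next, $d=1$ and $X$ has law $(1-\rho)\delta_0+\rho\pi$, where $0<\rho<1$ and $\pi(\{0\})=0$. Write $U'_\pm$ for the one-sided derivatives.

For $v>0$ and $s\ge0$, we have $v_s>v$ exactly when $Z>v+\tau U'_+(X+sv)$. Integrating tail probabilities gives $\mathbb Ev_0^2-\mathbb Ev_s^2=D_++D_-$, where

$$
D_+=2\,\mathbb E\int_0^\infty v\,\big[\Phi(v+\tau U_+'(X))-\Phi(v+\tau U_+'(X+sv))\big]\,dv \tag{10}
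$$

and $D_-$ is the same expression for $U(-\,\cdot)$ and $-X$. This holds for every $\tau$, and at $\tau=\tau_c$ the sum is $D(s)$.

Now take $U(x)=|x|+gx^2/2$ with $g\ge0$, and assume $\mathbb EX^4<\infty$ if $g>0$. With $\mu=\int(1+g|x|)^2\,d\pi$,

$$
A(\tau)=\rho(1+\mu\tau^2)+2(1-\rho)\{(1+\tau^2)\Phi(\tau)-\tau\phi(\tau)\},\qquad k=\rho\mu+2(1-\rho)\Phi(\tau_c).
$$

**Theorem 5.** *For this penalty, $D(s)\sim2g\tau_c\alpha_c\,s+B(s)$, where*

$$
B(s)=2\int_0^\infty v\,[\Phi(v-\tau_c)-\Phi(v+\tau_c)]\ \mathbb P(0<|X|\le sv)\,dv.
$$

*(a) If $\pi$ has density $\pi(x)\sim F|x|^\gamma$ at the origin, with $F>0$ and $\gamma>-1$, then $B(s)\sim\beta_\gamma s^{1+\gamma}$, where*

$$
\beta_\gamma=\frac{4\rho F}{1+\gamma}\int_0^\infty v^{2+\gamma}[\Phi(v-\tau_c)-\Phi(v+\tau_c)]\,dv.
$$

*Thus $a=1+\gamma$ for Basis Pursuit, and $a=\min(1,1+\gamma)$ for the Elastic Net.*

*(b) If the support of $\pi$ is at distance $\Delta>0$ from the origin, then $\log B(s)\sim-\Delta^2/(2s^2)$. Thus $a=1$ for the Elastic Net. For Basis Pursuit, along admissible sequences,*

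$$
q\sim\frac{\alpha_c\Delta^2}{2\log(1/|t|)}\quad(t<0,\ h=0),\qquad q\sim\frac{\alpha_c\Delta^2}{4\log(1/h)}\quad\text{(critical line)}.
$$

*Proof.* Put $\tau=\tau_c$. Let $w_s$ be the maximizer $v_s$ for the penalty $|x|$ at this value of $\tau$. By (10), $\mathbb Ew_0^2-\mathbb Ew_s^2=B(s)$, which settles the case $g=0$.

The Elastic Net proximal map is soft thresholding divided by $1+g\tau s$. Hence $(1+g\tau s)v_s=w_s-g\tau X$ for $s\ge0$, and

$$
(1+g\tau s)^2\,(\alpha_c-D(s))=\alpha_c-B(s)+2g\tau\,\mathbb E[X(w_0-w_s)].
$$

The difference $w_0-w_s$ is at most $2\tau$ in absolute value, and vanishes unless $0<|X|\le s(|Z|+\tau)$. The last expectation is therefore $o(s)$ by dominated convergence. Solving for $D(s)$ gives the first claim.

In (a), $\mathbb P(0<|X|\le u)\sim2\rho Fu^{1+\gamma}/(1+\gamma)$, and this probability is at most $Cu^{1+\gamma}$ for all $u$. Dominated convergence applies.

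In (b), the probability vanishes for $u<\Delta$, and is bounded below for $u\ge\Delta'$ whenever $\Delta'>\Delta$. Gaussian tail estimates give the asymptotics of $\log B$. Substituting in (4) and (6) gives the two formulas. ∎

For $\gamma=0$, the integral in $\beta_0$ equals $\mathbb E(Z+\tau_c)^3/3$. On the critical line with $\sigma=0$ and $N^{-3/4}\ll\lambda\ll1$, we obtain **for every $g\ge0$**

$$
q\sim\alpha_c\left(\frac{\alpha_c^2}{k\tau_c^4\,\big[2g\tau_c\alpha_c+4\rho\pi(0)(\tau_c+\tau_c^3/3)\big]}\right)^{2/3}\lambda^{4/3}.
$$

*Remark.* The prediction $q\asymp\lambda$ in [16] rests on the assertion that, for $g>0$, the curve $A$ has nonzero slope where it meets $A_0(\tau)=\rho+2(1-\rho)\Phi(\tau)$. Direct differentiation gives $A-A_0=\tau A'/2$ for every value of $\mu$, so that slope is zero. The effect of the quadratic penalty is the term $2g\tau_c\alpha_cs$ in the defect.

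### 5.3 Arbitrary scalar penalties

The next result includes Gaussian nonzero entries.

**Theorem 6.** *Let $\pi$ be a continuous positive density with $\pi(x)\le C(1+|x|)^{-6}$. Let $U\ge0$ be convex, with $U'_-(0)<U'_+(0)$ and $|U'_\pm(x)|\le C(1+|x|)$. For $p$ in the range $\mathcal I$ of $\tau_c\partial U$, let $y(p)$ satisfy $p\in\tau_c\partial U(y(p))$. Then*

$$
\liminf_{s\to0}\frac{D(s)}s\ \ge\ c_1:=2\rho\int_{\mathcal I}(1+p^2)\,\pi(y(p))\,dp\in(0,\infty).
$$

*If $|U'_\pm(\pm u)-U'_\pm(0)|/u^\theta\to\kappa_\pm\in[0,\infty)$ as $u\downarrow0$, for some $\theta\in(0,1]$, then*

$$
D(s)=(c_1+o(1))\,s+(c_2+o(1))\,s^\theta,\qquad c_2=2(1-\rho)\tau_c\sum_\pm\kappa_\pm\,\mathbb E\big(Z\mp\tau_cU'_\pm(0)\big)_+^{1+\theta}.
$$

*Consequently $a=1$ whenever $U$ has finite one-sided second derivatives at zero. The attainable values of $a$ form exactly the interval $(0,1]$, and $U(x)=|x|+|x|^{1+a}$ attains $a$.*

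*Proof.* Theorem 3 applies. Put $\tau=\tau_c$, and write the bracket in (10) as $\int\phi(v+p)\,dp$ over $\tau U'_+(X)<p\le\tau U_+'(X+sv)$. For almost every $p\in\mathcal I$, this condition says $y(p)-sv\le X<y(p)$. Adding $D_-$, we find that the event $X\ne0$ contributes

$$
2\rho s\int_{\mathcal I}\int_{\mathbb R}v^2\phi(v+p)\,\bar\pi\,dv\,dp,
$$

where $\bar\pi$ is the average of $\pi$ between $y(p)-sv$ and $y(p)$. As $s\to0$, $\bar\pi\to\pi(y(p))$.

For $x$ in that interval, $|p|\le C(1+|x|+s|v+p|+s|p|)$. For small $s$ this implies $1+|p|\le C(1+|x|)(1+|v+p|)$. The integrand is therefore at most

$$
C\phi(v+p)(1+|v+p|)^8(1+|p|)^{-4}.
$$

Since $\int v^2\phi(v+p)\,dv=1+p^2$, dominated convergence shows that the contribution is $(c_1+o(1))s$.

The event $X=0$ contributes a nonnegative amount. Under the additional hypothesis, the bracket in (10) at $X=0$, divided by $s^\theta$, tends to $\tau\kappa_+v^\theta\phi(v+\tau U_+'(0))$. For $s\le1$ it is bounded by $C(v^\theta+v)\sup\{\phi(w):w\ge v+\tau U'_+(0)\}$. Dominated convergence and reflection give $c_2$. ∎

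### 5.4 Correlated designs, groups and low-rank matrices

**Theorem 7.**

*(a) Let the rows of $\mathbf H$ be independent centered Gaussian vectors with covariance $M^{-1}\operatorname{diag}(\Sigma,\dots,\Sigma)$, for a fixed positive definite $d\times d$ matrix $\Sigma$. Then the exponents of Theorem 5(a) are unchanged.*

*(b) For the group Lasso, $U(x)=|x|$ on $\mathbb R^d$ with $d\ge2$, suppose $0<\mathbb P(X=0)<1$ and $\mathbb E[|X|^{-1};X\ne0]<\infty$. Then*

$$
D(s)\sim2\tau_c(1-1/d)\,\mathbb E[|X|^{-1};X\neq0]\ s.
$$

*(c) Let $N=n^2$ and $V=\sqrt n\,\|\cdot\|_*$, the scaled nuclear norm on $n\times n$ matrices. Let $\mathbf x_0$ be deterministic of rank $r$, with $r/n\to\rho\in(0,1)$. Suppose its nonzero singular values are $\sqrt n\,\xi_i$, where the $\xi_i$ lie in a fixed compact subset of $(0,\infty)$ and have limiting empirical law $\pi$. Then the critical point is regular, with $\alpha_{c,N}=N^{-1}\min_\tau\mathbb E\operatorname{dist}^2(\mathbf z,\tau\partial V(\mathbf x_0))$ and $D(s)=cs$, where*

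$$
c=2\tau_c\left[\rho^2\iint\frac{d\pi(\xi)\,d\pi(\xi')}{\xi+\xi'}+2\rho(1-\rho)\int\frac{d\pi(\xi)}\xi\right].
$$

*Proof.* (a) Multiply each block of the signal by $\Sigma^{1/2}$. This makes the design isotropic and changes $q$ by a bounded factor. Theorem 3 applies to the transformed penalty. With $u=\Sigma^{-1/2}v$, and with $X_j$ the original coordinates,

$$
(U_s-U_0)(v)=\tfrac12gs|u|^2+2\sum_{j:X_j\ne0}\big(-u_j\operatorname{sgn}X_j-|X_j|/s\big)_+.
$$

For the upper bound, take $v=v_0$ and put $Y_j=1+|Z|+g\sum_{i\ne j}|X_i|$, which is independent of $X_j$. Then $|u|\le C(Y_j+g|X_j|)$. For small $s$, the $j$th term is at most $CY_j\mathbf 1\{0<|X_j|\le CsY_j\}$. Its mean is at most $Cs^a\,\mathbb EY_j^{1+a}$, with $a$ as in Theorem 5(a). By (8) and (9), $\bar D(s)\le Cs^a$.

For the lower bound, the map $z\mapsto v_s$ is 1-Lipschitz and onto, so taking preimages does not decrease volume. Restrict the signal block to a fixed large ball, and take $s\le1$. The optimality condition $z\in v_s+\tau\partial U_s(v_s)$ shows that the preimage of the unit ball is uniformly bounded. Hence the conditional law of $v_s$ dominates a fixed multiple of Lebesgue measure on the unit ball. By (8),

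$$
\bar D(s)\ge c'\big[gs+\mathbb P(0<|X_1|\le c's)\big]\ge c''s^a.
$$

Finally $\bar D(s)\le D(s)\le2\bar D(2s)$, so $D(s)\asymp s^a$.

(b) If $X=0$, then $v_s=v_0$. Otherwise $v_0=Z-\tau X/|X|$, while $Z-v_s$ is the projection of $X/s+Z$ on the ball of radius $\tau$. Thus $(v_0-v_s)/s\to\tau Z_\perp/|X|$, where $Z_\perp$ is the component of $Z$ orthogonal to $X$.

Treating $|X|\ge s(|Z|+\tau)$ and its complement separately gives $|v_0-v_s|\le2\tau s(|Z|+\tau)/|X|$. So $(|v_0|^2-|v_s|^2)/s\to2\tau|Z_\perp|^2/|X|$, with an integrable bound. Taking expectations proves (b).

Part (c) is proved in Appendix B. ∎

**Table 1.** Order of the error $q$. The last two columns refer to the critical line.

| Penalty and signal | $t<0$, $\sigma=\lambda=0$ | $\sigma>0$, $\lambda=0$ | $\lambda>0$, $\sigma=0$ |
|---|---|---|---|
| Basis Pursuit, $\gamma>-1$; Elastic Net, $-1<\gamma\le0$ | $(-t)^{2/(1+\gamma)}$ | $\sigma^{4/(3+\gamma)}$ | $\lambda^{4/(3+\gamma)}$ |
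| Basis Pursuit, gapped signal | $1/\log(-1/t)$ | $1/\log(1/\sigma)$ | $1/\log(1/\lambda)$ |
| Elastic Net, $\gamma\ge0$ or gapped signal | $t^2$ | $\sigma^{4/3}$ | $\lambda^{4/3}$ |
| Scalar penalties of Theorem 6, $0<a\le1$ | $(-t)^{2/a}$ | $\sigma^{4/(2+a)}$ | $\lambda^{4/(2+a)}$ |
| Group Lasso and nuclear norm, Theorem 7 | $t^2$ | $\sigma^{4/3}$ | $\lambda^{4/3}$ |

## 6 Conclusion and Summary of Results

The zero-noise limit of the normalized denoising risk locates the phase transition. We have shown that the rate of approach to this limit determines the critical behavior, through the equation $t+D(s)=h^2/s^2$.

The Basis Pursuit exponents tabulated in [16] are correct, and now come with exact amplitudes. The Elastic Net exponent $2/(2+\gamma)$ must be replaced by $4/(3+\min(\gamma,0))$. When $\gamma>0$ or the signal is gapped, its other exponents change as well. For Bernoulli–Gaussian signals, Basis Pursuit and the Elastic Net belong to the same class, together with every penalty of Theorem 6 that has finite curvature on both sides of the origin.

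These results assume Gaussian measurements and squared loss. They do not describe the error inside the critical window. For nonseparable penalties other than the nuclear norm, expansion (2) remains a hypothesis to be checked.

## Appendix A. The Equivalent Scalar Optimization Problem

We prove Proposition 2. The tool is the convex Gaussian min-max theorem of Thrampoulidis, Oymak and Hassibi [19, Theorem II.1 and Eq. (21)], which builds on Gordon [10] and Stojnic [17].

*Let $\mathbf G,\mathbf z',\mathbf z''$ have independent standard normal entries. Let $S,T$ be compact and $Q$ continuous. Put*

$$
P=\min_{\mathbf a\in S}\max_{\mathbf w\in T}\{\mathbf w\cdot\mathbf G\mathbf a+Q(\mathbf a,\mathbf w)\},\qquad P'=\min_{\mathbf a\in S}\max_{\mathbf w\in T}\{|\mathbf a|\,\mathbf z'\cdot\mathbf w-|\mathbf w|\,\mathbf z''\cdot\mathbf a+Q(\mathbf a,\mathbf w)\}.
$$

*Then $\mathbb P(P\le c)\le2\mathbb P(P'\le c)$. If $S,T$ are convex and $Q$ is convex-concave, then also $\mathbb P(P\ge c)\le2\mathbb P(P'\ge c)$.*

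Both bounds extend to $T=\mathbb R^M$. Indeed, as $T$ increases through balls, the two values increase to their unrestricted versions, by compactness of $S$.

The scalar reduction in Step 1 follows the usual method [18]. Steps 2 and 3 control it on the vanishing scale of the critical point.

### Step 1: Bounds by a function of two scalars

For $\mathbf u=\mathbf x-\mathbf x_0$, put $\tilde V(\mathbf u)=V(\mathbf x_0+\mathbf u)-V(\mathbf x_0)$. For every $\lambda\ge0$, problem (1) amounts to minimizing

$$
\mathcal E(\mathbf u)=\frac2N\sup_{\mathbf w}\Big\{\sqrt M\,\mathbf w\cdot(\mathbf H\mathbf u-\boldsymbol\zeta)-\frac{\lambda M}2|\mathbf w|^2+\tilde V(\mathbf u)\Big\}.
$$

We can write $\mathbf H\mathbf u-\boldsymbol\zeta=\mathbf G\mathbf a$ with $\mathbf a=(\mathbf u/\sqrt M,\sigma)$. Let $r(\mathbf u)=|\mathbf a|$, so that $r^2=\sigma^2+|\mathbf u|^2/M$.

In the auxiliary problem, write $\mathbf z''=(\mathbf z,z_0)$ and maximize over the direction of $\mathbf w$ at fixed $b=|\mathbf w|$. The auxiliary cost is $L(\mathbf u)=\sup_{b>0}\ell(\mathbf u,b)$, where

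$$
\ell(\mathbf u,b)=\frac{2b}N\Big[\sqrt M\,|\mathbf z'|\,r-\mathbf z\cdot\mathbf u-\sqrt Mz_0\sigma\Big]-\alpha\lambda b^2+\frac2N\tilde V(\mathbf u).
$$

Set

$$
\eta_0=\Big|\frac{\sqrt M|\mathbf z'|}N-\alpha\Big|+\frac{\sqrt M|z_0|}N,\qquad \eta=2\eta_0+\frac{\eta_0^2}\alpha=O_P(N^{-1/2}),
$$

and define

$$
\psi_\pm(s,b)=b\Big[\frac{\alpha\sigma^2}s+s\big(\alpha\pm\eta-G_N(s,1/b)\big)\Big]-\alpha\lambda b^2,\qquad\Psi_\pm(s)=\sup_{b>0}\psi_\pm(s,b).
$$

The identity

$$
-bs\,G_N(s,1/b)=\frac1N\min_{\mathbf u}\big\{b|\mathbf u|^2/s-2b\,\mathbf z\cdot\mathbf u+2\tilde V(\mathbf u)\big\}
$$

shows that $\psi_\pm$ is convex in $s$ and concave in $b$. We claim that

$$
\ell(\mathbf u,b)\ge\psi_-(r(\mathbf u),b)\quad\text{if }r(\mathbf u)>0,\qquad\qquad\inf L\le\Psi_+(s)\quad\text{for all }s>0. \tag{11}
$$

The first bound follows from $\sigma\le r$ and $2\alpha r=(\alpha\sigma^2+|\mathbf u|^2/N)/r+\alpha r$.

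For the second, use $2(\alpha+\eta_0)r\le\alpha r^2/s+(\alpha+\eta)s$. This bounds $\ell$ above by a function that is concave in $b$, is convex with compact sublevel sets in $\mathbf u$, and has minimum $\psi_+(s,b)$ over $\mathbf u$. The minimax theorem gives the claim.

### Step 2: The critical potential

Define

$$
\mathcal F(s)=\frac{h^2}s+ts+\int_0^sD,\qquad\nu(s)=|t|+\frac{h^2}{s^2}+\bar D(s).
$$

Let $s_0=s(t,h)$. For $s\le2s_0$, equation (4) gives $\nu(s)\ge(|t|+D(s_0))/8$. The same bound holds for $s>2s_0$, since then $\bar D(s)\ge D(s_0)/2$. By (5), $\sqrt N\,\nu(s)\to\infty$ uniformly in $s$.

Put $b_N=1/\tau_{c,N}$. We show that along any deterministic sequence $s\to0$ with $\nu=\nu(s)\to0$,

$$
\tau_c\big(\Psi_\pm(s)+\alpha\lambda b_N^2\big)=\mathcal F(s)+o_P(s\nu). \tag{12}
$$

The ratio $\lambda/(s\sqrt\nu)$ is bounded, so it suffices to treat subsequences on which it has a limit $\Lambda$. For fixed $y\in\mathbb R$, take $b=b_N+y\sqrt\nu$. Then $1/b-\tau_{c,N}=-(\tau_c^2+o(1))y\sqrt\nu$, and (2) gives

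$$
\frac{\tau_c\big(\psi_\pm(s,b)+\alpha\lambda b_N^2\big)-\big(\alpha_c\sigma^2/s+ts+s\bar D(s)\big)}{s\nu}\ \xrightarrow{\ P\ }\ -k\tau_c^4y^2-2\alpha_c\Lambda y.
$$

The left side is concave in $y$. Pointwise convergence in probability of concave functions is uniform on compact sets [15]. The limit is a strictly concave quadratic, so the suprema converge to its maximum $\alpha_c^2\Lambda^2/(k\tau_c^4)$. Multiplying by $s\nu$ supplies the $\lambda^2$ term of $h^2/s$, which proves (12).

### Step 3: Energy gaps

Put

$$
s_1=s(t+\varepsilon|t|,h),\quad s_2=s(t-\varepsilon|t|,h),\quad s_-=(1-\varepsilon)s_1,\quad s_+=(1+\varepsilon)s_2.
$$

These four sequences tend to zero. By (4), so does $\nu$ along each of them.

On $[s_-,s_1]$ we have $-\mathcal F'(s)\ge h^2(s^{-2}-s_1^{-2})+\varepsilon|t|$. Also $\bar D(s)\le D(s_1)\le h^2/s_1^2+|t|$ there. Hence, for some $c_\varepsilon>0$,

$$
\mathcal F(s_-)-\mathcal F(s_1)\ge\varepsilon^2s_1\Big(\frac{h^2}{s_1^2}+|t|\Big)\ge c_\varepsilon\big[s_-\nu(s_-)+s_1\nu(s_1)\big].
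$$

On $[s_2,s_+]$ we have $\mathcal F'(s)=h^2(s_2^{-2}-s^{-2})+\varepsilon|t|+D(s)-D(s_2)$. Put $R=\int_{s_2}^{s_+}(D(s)-D(s_2))\,ds$. Then $s_+\bar D(s_+)\le s_+D(s_2)+R$ and $D(s_2)\le h^2/s_2^2+2|t|$. Hence

$$
\mathcal F(s_+)-\mathcal F(s_2)\ge\frac{\varepsilon^2}2s_2\Big(\frac{h^2}{s_2^2}+|t|\Big)+R\ge c_\varepsilon\big[s_+\nu(s_+)+s_2\nu(s_2)\big].
$$

Both gaps dominate the errors in (12). There are therefore deterministic levels $l_1,l_2$ such that, with probability tending to one,

$$
\Psi_+(s_1)<l_1<\Psi_-(s_-),\qquad\Psi_+(s_2)<l_2<\Psi_-(s_+). \tag{13}
$$

### Step 4: Locating the minimizers

Assume (13), and choose $b$ with $\psi_-(s_-,b)>l_1$. Since $\psi_-(s_1,b)<l_1$, convexity gives $\psi_-(s,b)\ge\psi_-(s_-,b)$ for all $s\le s_-$. By (11), $\inf_{r\le s_-}L>l_1$; the possible point $r=0$ is covered by continuity of $\ell(\cdot,b)$.

In the same way, $\inf_{r\ge s_+}L>l_2$. Also $\inf L<\min(l_1,l_2)$ by (11), so this last infimum can be taken over $\{r\le s_+\}$.

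Apply the comparison theorem, conditionally on $\mathbf x_0$, to the compact sets $\{r\le s_-\}$ and $\{r=s_+\}$, and to the compact convex set $\{r\le s_+\}$. With probability tending to one,

$$
\min_{r\le s_-}\mathcal E>l_1,\qquad\min_{r=s_+}\mathcal E>l_2,\qquad\min_{r\le s_+}\mathcal E<\min(l_1,l_2).
$$

The function $\mathcal E$ is convex and lower semicontinuous. It therefore has global minimizers, and all of them satisfy $s_-<r<s_+$.

Finally, $r^2=\sigma^2+q/\alpha$ and $\alpha_c\sigma^2/s_1^2\le\nu(s_1)\to0$. Thus $\sqrt{q/\alpha_c}=(1+o(1))\,r$. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ gives (6). ∎

## Appendix B. The Nuclear Norm via Singular Value Decomposition

We prove Theorem 7(c) by checking (2). By orthogonal invariance, take $\mathbf x_0/\sqrt n=X=\operatorname{diag}(\Xi,0)$ with $\Xi=\operatorname{diag}(\xi_i)$. Split $W=\mathbf z/\sqrt n$ into the corresponding blocks $W_{11},W_{12},W_{21},W_{22}$, and write $w_{ij}$ for its entries.

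Let $\mathsf s_i$ denote singular values, and put $\chi_\theta(y)=y^2-(y-\theta)_+^2$. Singular value thresholding gives

$$
nG_N(s,\tau)=\|W\|_F^2-s^{-2}\Big[\sum_i\chi_{\tau s}\big(\mathsf s_i(X+sW)\big)-2\tau s\operatorname{tr}\Xi\Big]. \tag{14}
$$

**The value at $s=0$.** The limit $G_N(0,\tau)=N^{-1}\operatorname{dist}^2(\mathbf z,\tau\partial V(\mathbf x_0))$ satisfies

$$
nG_N(0,\tau)=\|W\|_F^2-2\tau\operatorname{tr}W_{11}+r\tau^2-\sum_i\chi_\tau(\mathsf s_i(W_{22})).
$$

By the Gaussian Poincaré inequality, $G_N(0,\tau)$ has variance $O(1/N)$, uniformly for bounded $\tau$. Its mean $A_N$ satisfies

$$
A_N(0)=1,\qquad A_N'(0)=-\frac2n\mathbb E\|W_{22}\|_*,\qquad A_N''(\tau)=\frac{2r}n+\frac2n\,\mathbb E\#\{i:\mathsf s_i(W_{22})>\tau\}.
$$

By the quarter-circle law, $A_N'(0)$ has a negative limit, and $A_N''$ converges uniformly to a continuous function bounded below by $2\rho$. The minimizers and minima of $A_N$ therefore converge: $\tau_{c,N}\to\tau_c>0$ and $\alpha_{c,N}\to\alpha_c<1$. Since $A_N\ge1-(1-r/n)^2$, we have $\alpha_c>0$. Moreover,

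$$
A_N(\tau_{c,N}+\delta)=\alpha_{c,N}+(k+o(1))\delta^2\qquad\text{with }k\ge\rho.
$$

**Block diagonalization.** Work on the event $\|W\|_{\rm op}\le3$, whose probability tends to one. Matrix remainders below are in operator norm and are uniform in $n$.

Put $P=W_{21}\Xi^{-1}$ and $R=\Xi^{-1}W_{12}$. Multiply $X+sW$ on the left and on the right, respectively, by the orthogonal matrices

$$
\exp\left(s\begin{pmatrix}0&P^T\\-P&0\end{pmatrix}\right),\qquad\exp\left(s\begin{pmatrix}0&-R\\R^T&0\end{pmatrix}\right).
$$

The off-diagonal blocks become $O(s^2)$. Up to $O(s^3)$, the diagonal blocks become

$$
Y_1=\Xi+sW_{11}+\frac{s^2}2\big(\Xi^{-1}W_{21}^TW_{21}+W_{12}W_{12}^T\Xi^{-1}\big),\qquad Y_2=sW_{22}-s^2W_{21}\Xi^{-1}W_{12}.
$$

A second pair of rotations of the same form, with generators $O(s^2)$, reduces the off-diagonal blocks to $O(s^3)$ and changes the diagonal blocks by $O(s^4)$. By Weyl's inequality, the singular values of $X+sW$ are those of $Y_1$ and $Y_2$ up to $O(s^3)$. Since $\chi_{\tau s}$ is $2\tau s$-Lipschitz, this replacement changes (14) by $O(ns^2)$.

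**The upper block.** For small $s$, all singular values of $Y_1$ exceed $\tau s$. Their contribution to the sum in (14) is $2\tau s\|Y_1\|_*-r\tau^2s^2$.

The gradient of the nuclear norm is the orthogonal polar factor. Its derivative at $\Xi$ in direction $E$ has entries $(E_{ij}-E_{ji})/(\xi_i+\xi_j)$. Hence

$$
\|\Xi+E\|_*=\operatorname{tr}\Xi+\operatorname{tr}E+\frac14\sum_{i,j}\frac{(E_{ij}-E_{ji})^2}{\xi_i+\xi_j}+O(n\|E\|_{\rm op}^3).
$$

The remainder is uniform by Cauchy's estimate, because $\operatorname{tr}\big[((\Xi+zE)^T(\Xi+zE))^{1/2}\big]$ is holomorphic and $O(n)$ while $|z|\,\|E\|_{\rm op}$ is below a fixed constant. It follows that $\|Y_1\|_*=\operatorname{tr}\Xi+s\operatorname{tr}W_{11}+s^2Q+O(ns^3)$, where

$$
Q=\frac14\sum_{i,j\le r}\frac{(w_{ij}-w_{ji})^2}{\xi_i+\xi_j}+\frac12\sum_{i\le r<j}\frac{w_{ij}^2+w_{ji}^2}{\xi_i}.
$$

Chebyshev's inequality gives $Q/n\to c/(4\tau_c)$ in probability.

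**The lower block.** The function $Y\mapsto\sum_i\chi_\tau(\mathsf s_i(Y))$ is twice a Moreau envelope. Its gradient $\Gamma$ is 2-Lipschitz in Frobenius norm and satisfies $\|\Gamma\|_{\rm op}\le2\tau$. Therefore

$$
s^{-2}\sum_i\chi_{\tau s}(\mathsf s_i(Y_2))=\sum_i\chi_\tau(\mathsf s_i(W_{22}))-s\,\big\langle\Gamma(W_{22}),W_{21}\Xi^{-1}W_{12}\big\rangle+O(ns^2).
$$

Given $W_{22}$, the inner product has mean zero and variance $n^{-2}\|\Gamma\|_F^2\sum_i\xi_i^{-2}=O(1)$.

Substituting both blocks into (14) shows that, for $s\to0$ and $\tau\to\tau_c$,

$$
G_N(s,\tau)=G_N(0,\tau)-\tfrac12cs+o_P(s).
$$

Together with the expansion at $s=0$, this is (2) with $D(s)=cs$. ∎
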